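# Dimension-free Error Bounds for Double-rank Minimization Algorithms with Exact Line Searches on Smooth Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

Broyden's error bound for his class of minimization algorithms, which contains the DFP and BFGS methods, is extended from quadratic functions to uniformly convex functions whose Hessian is bounded and satisfies a Lipschitz condition at the minimum. Line searches are exact. The optimal Chebyshev bound of the quadratic theory is shown to hold at every step, in every dimension and from every starting point, apart from a factor $\exp(C\varepsilon^{2/3})$. Here $\varepsilon$ is the product of the Lipschitz constant and the initial error, and $C$ depends only on bounds for the Hessian and the initial matrix. The exponent $2/3$ is best possible as $\varepsilon\to0$. When the initial matrix is the inverse Hessian at the minimum, the worst error reduction in $k$ steps, taken over all dimensions, is shown to be $\exp(-k^{(1/2+o(1))\log_2k})$.

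## 1. Introduction

The DFP and BFGS methods belong to a one-parameter class of algorithms introduced by Broyden (1967). For a quadratic function with Hessian $A$, Broyden (1970, Theorem 8) related the successive errors to the initial matrix $H_1$. He proved that if $\|A^{1/2}H_1A^{1/2}-I\|=\sigma<1$ then

$$\|e_{k+1}\|\le(\|A\|\,\|A^{-1}\|)^{1/2}\,\frac{1+\sigma}{1-\sigma}\,\sigma^k\|e_1\|.\tag{1.1}$$

The theory of conjugate gradients allows $\sigma^k(1+\sigma)/(1-\sigma)$ to be replaced by $1/T_k(1/\sigma)$, where $T_k$ is the Chebyshev polynomial (see Daniel, 1967). In the norm defined by $A$ this factor is attained (Greenbaum, 1979).

For other functions the steps are not conjugate, and the known results are of a different kind. Powell (1971) proved superlinear convergence. Burmeister (1973) and Ritter (1980) compared errors $n$ steps apart, $n$ being the dimension, and Liu, Li & Wen (2026) and Xu & Hu (2026) have found limits to such asymptotic estimates. Griewank (1986) related the asymptotic rate in Hilbert space to the essential norm of the initial matrix error.

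Explicit bounds were given by Rodomanov & Nesterov (2021), by Jin & Mokhtari (2023) and, for exact line searches, by Jin, Jiang & Mokhtari (2026). The last paper is the closest to this one. After an initial phase it gives the linear rate $1-1/(3\kappa)$ for the function values, where $\kappa$ is the condition number, whereas the Chebyshev rate depends on $\sqrt\kappa$. It also bounds the error by an expression of the form $(\Psi/k)^{k/2}$. The constant $\Psi$ in general grows with $n$, although it need not do so when $\sigma=0$.

In this paper we show that the Chebyshev bound itself survives for smooth uniformly convex functions. If $\varepsilon$ is the initial error multiplied by the Lipschitz constant of the Hessian, the total loss in $k$ steps is at most a factor $\exp(C\min\{\varepsilon\sqrt k,\varepsilon^{2/3}\})$, whatever the dimension (Theorem 3). For small $\varepsilon$, a loss of this order does occur for each $k$ between a fixed constant and $\varepsilon^{-2/3}$ (Theorem 4). We then find the dimension-free rate in the case $\sigma=0$, where a quadratic function would be minimized in one step (Theorems 5 and 6).

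The analysis rests on an exact representation of the non-quadratic process by conjugate gradients in a larger space. Such enlargements were used in rounding-error analysis by Greenbaum (1989), and with products of reflections by Björck & Paige (1992) and Paige (2010). We also use a polynomial estimate of Christiansen, Simon & Zinchenko (2020).

## 2. Basic Theory

Let $X$ be $\mathbb R^n$ or a real Hilbert space. We use matrix language for bounded operators, and "positive definite" includes symmetry and bounded invertibility. Let $F$ be twice continuously differentiable on $X$, with a minimum at $x_*$ where the Hessian $A$ is positive definite. We assume throughout that, for all $x$,

$$L^{-1}A\le F''(x)\le LA,\tag{2.1}$$

$$\|A^{-1/2}F''(x)A^{-1/2}-I\|\le M\|A^{1/2}(x-x_*)\|.\tag{2.2}$$

Let $f_j$ be the gradient at $x_j$ and put $e_j=x_j-x_*$. The algorithm takes the step $s_j=x_{j+1}-x_j=-t_jH_jf_j$, where $t_j$ minimizes $F$ along the line. With $y_j=f_{j+1}-f_j$, and omitting the subscript $j$ on the right,

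$$H_{j+1}=H-\frac{Hyy^TH}{y^THy}+\frac{ss^T}{s^Ty}+\beta\,(s^Ty)(y^THy)\,ww^T,\qquad w=\frac{s}{s^Ty}-\frac{Hy}{y^THy}.$$

The matrix $H_1$ is positive definite and the parameters $\beta_j\ge0$ are arbitrary. If the minimum is reached all later errors are zero, so in proving upper bounds we suppose that this has not happened.

Dixon (1972) proved that the points $x_j$ do not depend on the $\beta_j$. This applies also in Hilbert space since, in the inner product defined by $H_1^{-1}$, any finite number of steps takes place in the span of finitely many gradients. We may therefore take $\beta_j=1/s_j^Ty_j$, which is the BFGS method.

Following Broyden we change variables so that the points, gradients and matrices become

$$z_j=A^{1/2}e_j,\qquad g_j=A^{-1/2}f_j,\qquad K_j=A^{1/2}H_jA^{1/2}.$$

From now on $F$, $s_j$ and $y_j$ refer to the new variables, and $F(0)=0$. Put

$$\alpha_j=(s_j^Ty_j)^{1/2},\qquad u_j=s_j/\alpha_j,\qquad v_j=y_j/\alpha_j.$$

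Since $s_j^Tg_{j+1}=0$ we have $u_j^Tg_j=-\alpha_j$. Also $u_j^Tv_j=1$, and the update is

$$K_{j+1}=(I-u_jv_j^T)K_j(I-v_ju_j^T)+u_ju_j^T.\tag{2.3}$$

Write $K=K_1$, and choose $a$ and $b$ so that

$$aI\le K\le bI,\qquad 0<a<1<b.\tag{2.4}$$

Define

$$\varepsilon=M\|z_1\|,\qquad\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad\tau_k=T_k\Big(\frac{b+a}{b-a}\Big)=\tfrac12(\rho^{-k}+\rho^k).$$

Unless otherwise stated, $c$ and $C$ denote positive constants, varying from line to line, that depend only on $a$, $b$ and $L$.

We need the known fact that convergence is at least linear, uniformly in the dimension. The proof is the trace and determinant argument of Byrd & Nocedal (1989).

LEMMA 1. *$F(z_{k+1})\le e^{-ck}F(z_1)$.*

*Proof.* For this proof only, use variables in which the initial matrix is $I$. The Hessian then lies between $\mu I$ and $\nu I$, where $\mu=a/L$ and $\nu=bL$. Let $B_j$ be the inverse of the $j$th iteration matrix and put $\chi_j=s_j^Ty_j/\|g_j\|^2$. We have $B_js_j=-t_jg_j$ and

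$$B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{s_j^TB_js_j}+\frac{y_jy_j^T}{s_j^Ty_j},\qquad\det B_{j+1}=\frac{\det B_j}{t_j}.$$

Since $B_{k+1}-I$ has finite rank,

$$0\le\operatorname{tr}(B_{k+1}-I)-\log\det B_{k+1}=\sum_{j=1}^k\Big(\frac{\|y_j\|^2}{s_j^Ty_j}-\frac{t_j}{\chi_j}+\log t_j\Big)\le\sum_{j=1}^k(\nu-1+\log\chi_j).$$

The inequality of the means gives $\sum\chi_j\ge ke^{1-\nu}$. Finally

$$F(z_j)-F(z_{j+1})\ge\tfrac12\mu\|s_j\|^2\ge\frac{\mu}{2\nu}\chi_j\|g_j\|^2\ge\frac{\mu^2}{\nu}\chi_jF(z_j),$$

and the lemma follows.

We measure the departure of the $j$th step from the quadratic relation $y_j=s_j$ by the number $\delta_j\ge0$ for which

$$\cosh\delta_j=\tfrac12(\|u_j\|^2+\|v_j\|^2),\quad\text{that is,}\quad\|u_j-v_j\|=2\sinh\tfrac12\delta_j.\tag{2.5}$$

Now $y_j=Gs_j$, where $G$ is the mean Hessian along the step, and so $\delta_j\le\|\log G\|$. By (2.1), $\|z\|^2/(2L)\le F(z)\le L\|z\|^2/2$, whence $\|z_i\|\le L\|z_j\|$ for $i\ge j$. Inequality (2.2) and Lemma 1 therefore give

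$$\delta_j\le\min\{\log L,\ L^2M\|z_j\|\},\qquad\sum_j\delta_j\le C\varepsilon,\qquad\sum_j(\delta_j+\sqrt{\delta_j})\le C\sqrt\varepsilon.\tag{2.6}$$

In the same way, using the mean Hessian between $0$ and $z_j$,

$$\big|\log(\|g_j\|/\|z_j\|)\big|\le\min\{\log L,\ L^2\varepsilon\}.\tag{2.7}$$

## 3. The Equivalent Quadratic Problem

Fix $k$, and enlarge $X$ by adjoining orthonormal vectors $q_1,\dots,q_k$ orthogonal to it. On the enlarged space define

$$r_j=u_j-q_j,\qquad R_j=I-r_j(v_j-q_j)^T.\tag{3.1}$$

Since $(v_j-q_j)^Tr_j=2$ we have $R_j^2=I$. The matrix $R_j$ exchanges $u_j$ and $q_j$, and both $R_j$ and $R_j^T$ fix $q_i$ for $i\ne j$. Multiplication gives

$$R_jR_j^T=I+r_j(u_j-v_j)^T+(u_j-v_j)r_j^T+(\|v_j\|^2-1)r_jr_j^T,\tag{3.2}$$

so that $R_j$ is orthogonal if $\delta_j=0$. Put

$$W=R_k\cdots R_1,\qquad\hat K=W(K\oplus I)W^T,\qquad\hat g_j=R_k^T\cdots R_j^Tg_j,\qquad\hat g_{k+1}=g_{k+1}.\tag{3.3}$$

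Let $\mathcal P_j$ be the set of real polynomials $p$ of degree at most $j$ with $p(0)=1$. The following theorem says that the $\hat g_j$ are exactly the transformed errors of a quadratic problem whose initial matrix is $\hat K$.

THEOREM 1. *For $0\le j\le k$ there is a $p_j\in\mathcal P_j$ such that $\hat g_{j+1}=p_j(\hat K)\hat g_1$, and this vector is orthogonal to $\hat K\hat g_1,\dots,\hat K^j\hat g_1$. Consequently*

$$\|\hat g_{j+1}\|=\min_{p\in\mathcal P_j}\|p(\hat K)\hat g_1\|.\tag{3.4}$$

*In particular, for $j=k$ the minimum is $\|g_{k+1}\|$.*

*Proof.* From $u_j^Tg_j=-\alpha_j$ we obtain $R_j^Tg_j=g_{j+1}-\alpha_jq_j$, and hence

$$\hat g_j=g_{k+1}-\sum_{i=j}^k\alpha_iq_i.\tag{3.5}$$

Let $K^{(0)}=K\oplus I$ and $K^{(j)}=R_jK^{(j-1)}R_j^T$. The symmetric matrix $K^{(j-1)}$ fixes $q_i$ for $i\ge j$. For $x\in X$ we have

$$R_j^Tx=(I-v_ju_j^T)x+(u_j^Tx)q_j.$$

Induction and (2.3) thus give $x^TK^{(j)}x=x^TK_{j+1}x$ for all $x\in X$.

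Let $Q_j$ be the span of $q_1,\dots,q_j$. These two properties of $K^{(j-1)}$ show that

$$K^{(j-1)}g_j\in K_jg_j+Q_{j-1}=-(\alpha_j/t_j)u_j+Q_{j-1}.$$

Since $R_i^2=I$ it follows that

$$\hat K\hat g_j=R_k\cdots R_jK^{(j-1)}g_j\in-(\alpha_j/t_j)q_j+Q_{j-1}.$$

By (3.5), $\hat g_j\in\hat g_1+Q_{j-1}$. A second induction now shows that $Q_j$ is contained in the span of $\hat K\hat g_1,\dots,\hat K^j\hat g_1$, and having dimension $j$ it equals that span. By (3.5) again, $\hat g_{j+1}$ is the component of $\hat g_1$ orthogonal to $Q_j$. This proves the theorem.

## 4. Preliminary Analysis

The effect of the non-quadratic terms is now confined to $W$. We call an eigenvalue of $\hat K$ outside $[a,b]$ an *outlier*. In this section we estimate the outliers and construct polynomials that allow for them.

LEMMA 2. *Let $\omega_1\ge\omega_2\ge\cdots$ be the positive logarithms of the eigenvalues of $WW^T$, followed by zeros. Then, for $0\le m\le k$,*

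$$\sum_i\omega_i\le\sum_{j=1}^k2\delta_j,\qquad\sum_i\sqrt{\omega_i}\le\sum_{j=1}^k\sqrt{2\delta_j},\qquad\omega_{m+1}\le\sum_{j=m+1}^k2\delta_j.$$

*The same is true of $(WW^T)^{-1}$. Moreover $\|R_j\|\le e^{\delta_j}$.*

*Proof.* The $R_j$ differ from $I$ only on a common finite-dimensional subspace, to which we restrict them. Each has determinant $-1$, and its singular values are $1$ apart from a pair $e^{\pm t}$. Computing the trace of $R_j^TR_j$ gives

$$2\cosh t=\|u_j-q_j\|\,\|v_j-q_j\|\le1+\cosh\delta_j\le2\cosh\delta_j.$$

Thus $\|R_j\|\le e^{\delta_j}$, and $R_j^TR_j\le I+(e^{2\delta_j}-1)xx^T$ for some unit vector $x$.

Put $N_j=(R_j\cdots R_1)^T(R_j\cdots R_1)$ and $N_0=I$. Then $N_j\le N'$, where $N'-N_{j-1}$ is positive semi-definite of rank at most one and $\det N'=e^{2\delta_j}\det N_{j-1}$. By interlacing, the intervals between the logarithms of corresponding eigenvalues of $N_{j-1}$ and $N'$ do not overlap. Their total length is $2\delta_j$.

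Let $\phi(t)$ be $t$ or $\sqrt t$. In passing from $N_{j-1}$ to $N_j$, the sum of $\phi$ over the positive logarithms rises by at most the integral of $\phi'$ over a subset of $(0,\infty)$ of measure at most $2\delta_j$. Since $\phi'$ does not increase, this is at most $\phi(2\delta_j)$. As $N_k$ and $WW^T$ have the same eigenvalues, the first two inequalities follow.

The third holds because $N_m$ has at most $m$ eigenvalues above $1$, and $N_k\le\exp(\sum_{j>m}2\delta_j)N_m$. For the inverse, apply the same argument to $W^{-T}=R_k^T\cdots R_1^T$. This completes the proof.

Let $\Gamma$ be the Green's function of the complement of $[a,b]$ with pole at $0$. It vanishes on $[a,b]$, and for other positive $\lambda$

$$\cosh\Gamma(\lambda)=\frac{|2/\lambda-1/a-1/b|}{1/a-1/b}.$$

Thus $\Gamma(\lambda)$ increases as $\lambda>0$ moves away from $[a,b]$, and $\Gamma(\infty)=\log(1/\rho)$. Put $\gamma=b/(b-a)$. For $t\ge0$ the values of $\sinh^2\frac12\Gamma$ at $ae^{-t}$ and $be^t$ are $\gamma(e^t-1)$ and $(\gamma-1)(1-e^{-t})$. Since $e^t-1\le te^t$,

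$$\Gamma(ae^{-t})\le t+2\sqrt{\gamma t},\qquad\Gamma(be^t)\le2\sqrt{\gamma t}.\tag{4.1}$$

The next lemma is a limiting case of inequality (1.8) of Christiansen, Simon & Zinchenko (2020). We include a version of their proof.

LEMMA 3. *If $\Lambda$ is a finite set of positive numbers outside $[a,b]$, there is a $p\in\mathcal P_k$ such that*

$$|p|\le\tau_k^{-1}\exp\sum_{\lambda\in\Lambda}\Gamma(\lambda)\quad\text{on }[a,b]\cup\Lambda.$$

*Proof.* We may suppose that $k\ge1$. Let $P$ be the monic minimax polynomial of degree $k$ for this set, rescaled to have maximum modulus $1$ there. It takes the values $\pm1$ alternately at $k+1$ points of the set. For $0<t<\pi$ the polynomial $P_t=2(P-\cos t)$ therefore has one zero between each two consecutive such points, and no others. In particular $|P(0)|\ge1$.

Each bounded gap of the set contains at most one zero of $P_t$. At that zero $\Gamma$ is no greater than at the end of the gap further from $[a,b]$, and these ends are distinct points of $\Lambda$. So, for all but finitely many $t$, the sum of $\Gamma$ over the zeros of $P_t$ is at most $S=\sum_\Lambda\Gamma(\lambda)$. The Poisson–Jensen formula gives

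$$\log|P_t(0)|\ge\int_a^b\log|P_t|\,d\omega+k\log(1/\rho)-S,$$

where $\omega$ is harmonic measure at $0$.

The mean of $\log|2(x-\cos t)|$ over $0<t<\pi$ is $0$ for $-1\le x\le1$, and is $\operatorname{arccosh}|x|$ for other real $x$. Averaging thus yields $\operatorname{arccosh}|P(0)|\ge k\log(1/\rho)-S$. Hence $|P(0)|\ge e^{-S}\tau_k$, and $p=P/P(0)$ has the required property.

When the outliers approach $[a,b]$ geometrically we can, at small cost, make the polynomial appreciably smaller at them than on $[a,b]$. We use the map

$$\lambda(w)=\tfrac12(a+b)-\tfrac14(b-a)(w+w^{-1}).$$

It takes the unit disc onto the complement of $[a,b]$, with $\lambda(\rho)=0$. For real $w$ in the disc, the distance from $\lambda(w)$ to $[a,b]$ is at least $\frac14(b-a)(1-|w|)^2$.

LEMMA 4. *Let $0<\theta<1$. There is a constant $C_1$, depending only on $\theta$ and $\rho$, with the following property. Suppose that $C_1/k\le D\le1/(2C_1)$, and that the points of $\Lambda$ on each side of $[a,b]$ can be listed as $\lambda(w_1),\lambda(w_2),\dots$ with $0<1-|w_i|\le D\theta^i$. Then some real polynomial $P$ of degree at most $k$ satisfies*

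$$|P|\le1\text{ on }[a,b],\qquad|P|\le\tfrac34\text{ on }\Lambda,\qquad P(0)\ge(1-C_1D)\tau_k.$$

*Proof.* Let $0<d\le\frac13$ and $1-d\le\zeta\le1$. We first find a real polynomial of degree at most $2/d$ that is bounded by $1$ on the unit disc, vanishes at $\zeta$, and is at least $1-3d$ at $0$.

Put $r=1-3d$ and $B(w)=(r-w)/(1-rw)=\sum b_jw^j$. Then $B(\zeta)\le B(1-d)\le-\frac12$. With $N=\lceil2/d\rceil$, the Fejér mean $\sum_{j<N}(1-j/N)b_jw^j$ is bounded by $1$ on the disc and equals $r$ at $0$. It differs from $B$ by at most

$$\frac1N\sum_j j|b_j|=\frac{1+r}{N(1-r)}\le\frac13,$$

so it is negative at $\zeta$. A convex combination of it with the constant $1$ is the polynomial sought. Negative $\zeta$ are treated by changing the sign of $w$.

Adjoin $w_0=1$ to the list of positive $w_i$ and $w_0=-1$ to the other list, and put $N_0=4/(1-\theta)$. Let $\phi$ be the product of the polynomials just found for $\zeta=w_i$ and $d=D\theta^i$, over both lists and all $i\ge0$ with $D\theta^i\ge N_0/k$. We take $C_1\ge N_0$, so that $i=0$ is included and $N_0/k\le\frac12$.

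Summing geometric series, we find that $\phi$ has degree at most $k$ and that $\phi(0)\ge1-6D/(1-\theta)$. Harnack's inequality for the real part of $1-\phi$ gives $\phi(\rho)\ge1-C'D$, where $C'$ depends only on $\theta$ and $\rho$. Define $P$ by

$$2P(\lambda(w))=w^{-k}\phi(w)+w^k\phi(1/w).\tag{4.2}$$

Then $|P|\le1$ on $[a,b]$. The second term of (4.2) is a polynomial, and so is bounded by $1$ throughout the disc.

The first term vanishes at each $w_i$ used in $\phi$. At any other $w_i$ we have $1-|w_i|\le N_0/k$. Bernstein's inequality for the factor with $i=0$ then bounds the first term by $2N_0e^{2N_0}/(kD)$, which is at most $\frac12$ if $C_1$ is large. Hence $|P|\le\frac34$ on $\Lambda$.

Finally $2P(0)\ge\rho^{-k}(1-C'D)-1$, so that $P(0)\ge(1-C'D-2\rho^k)\tau_k$. Since $k\rho^k$ is bounded and $1/k\le D$, the lemma follows for $C_1$ sufficiently large.

## 5. Analysis of the Vector Errors

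We begin with a bound in which all the constants are explicit.

THEOREM 2. *If $K$ satisfies (2.4) and $\delta_j$ is defined by (2.5), then for every $k$*

$$\|g_{k+1}\|\le\frac{\|g_1\|}{\tau_k}\exp\sum_{j=1}^k\big(3\delta_j+6\sqrt{\gamma\delta_j}\big).$$

*Proof.* We have $aWW^T\le\hat K\le bWW^T$. By the minimax principle the spectrum of $\hat K$ outside $[a,b]$ consists of finitely many eigenvalues. The $i$th largest of those above $b$ is at most $be^{\omega_i}$. The $i$th smallest of those below $a$ is at least $ae^{-\omega_i'}$, where $\omega'_i$ refers to $(WW^T)^{-1}$. By (4.1) and Lemma 2,

$$\sum_{\text{outliers}}\Gamma(\lambda)\le\sum_{j=1}^k\big(2\delta_j+4\sqrt{2\gamma\delta_j}\big).\tag{5.1}$$

Also $\|\hat g_1\|\le\|g_1\|\exp\sum\delta_j$. The theorem follows on inserting the polynomial of Lemma 3 in (3.4).

With (2.6) and (2.7) this gives

$$\|z_{k+1}\|\le e^{C\sqrt\varepsilon}\|z_1\|/\tau_k.\tag{5.2}$$

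The square root is not the true order. We shall see that a process as slow as the Chebyshev bound has little weight on the outliers, and that this forces the outliers closer to $[a,b]$. The result is our main theorem.

THEOREM 3. *Let (2.1), (2.2) and (2.4) hold, and let $\varepsilon=M\|A^{1/2}e_1\|$. Then for every starting point, every choice of $\beta_j\ge0$ and every $k\ge1$, the algorithm with exact line searches satisfies*

$$\|A^{1/2}e_{k+1}\|\le\frac{\exp\big(C\min\{\varepsilon\sqrt k,\ \varepsilon^{2/3}\}\big)}{T_k\big((b+a)/(b-a)\big)}\,\|A^{1/2}e_1\|,\tag{5.3}$$

*where $C$ depends only on $a$, $b$ and $L$.*

*Proof.* By (5.2) we may suppose that $\varepsilon$ is positive and smaller than any given constant. Scale the variables so that $\|\hat g_1\|=1$, which does not alter $\varepsilon$.

By (2.6) and Lemma 2, each product $R_k\cdots R_j$ has singular values $1+O(\varepsilon)$. Hence the spectrum of $\hat K$ lies in $[a-C\varepsilon,b+C\varepsilon]$, and by (2.7) $\|\hat g_j\|=(1+O(\varepsilon))\|z_j\|$. It is therefore enough to prove that

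$$E=\tau_k\|g_{k+1}\|\le1+C\min\{\varepsilon\sqrt k,\ \varepsilon^{2/3}\},$$

and we may assume that $E\ge1$. Let $\mu$ be the spectral measure of $\hat K$ for $\hat g_1$, and let $m$ be the mass that it gives to the outliers.

(i) We show first that, for a constant $\theta<1$,

$$|p_j|\le C\theta^{2j}\quad\text{on the spectrum of }\hat K,\qquad0\le j\le k.\tag{5.4}$$

Multiply $p_j$ by the polynomial of degree $k-j$ from Lemma 3, and use (3.4) and (5.1). This gives $1/\tau_k\le\|g_{k+1}\|\le C\|\hat g_{j+1}\|/\tau_{k-j}$, so that $\|\hat g_{j+1}\|\ge c\rho^j$.

By Theorem 1, $p_j$ is an orthogonal polynomial for the measure $\lambda\,d\mu$. It thus has exact degree $j$, its zeros lie in the convex hull of the spectrum, and it satisfies the standard identity

$$p_j(\zeta)\int\frac{p_j(\lambda)\,\lambda\,d\mu}{\zeta-\lambda}=\int\frac{p_j(\lambda)^2\lambda\,d\mu}{\zeta-\lambda}.\tag{5.5}$$

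Put $\rho_1=(1+\rho)/2$. Let $N$ be the Harnack constant for pairs of points of $|w|\le\rho_1$ in the disc $|w|<(1+\rho_1)/2$. Choose $\rho_2$ between $(1+\rho_1)/2$ and $1$ so that $\theta^2=\rho/(\rho_1\rho_2^N)<1$. For small $\varepsilon$ the spectrum lies in a fixed closed interval of positive numbers strictly inside the ellipse $\zeta=\lambda(w)$, $|w|=\rho_2$.

For $\zeta$ on this ellipse and $\lambda$ in that interval, the numbers $1/(\zeta-\lambda)$ are bounded, and for each $\zeta$ they lie in a half-plane at distance at least $c$ from $0$. The right side of (5.5) therefore has modulus at least $c\|\hat g_{j+1}\|^2$, and the integral on the left has modulus at most $C\|\hat g_{j+1}\|$. So $|p_j|\ge c'\rho^j$ on the ellipse, for a constant $c'>0$.

It follows that

$$U(w)=\log\frac{|w^jp_j(\lambda(w))|}{c'(\rho\rho_2)^j}$$

is harmonic and non-negative for $|w|\le\rho_2$. Since $p_j(0)=1$ we have $U(\rho)=\log(1/(c'\rho_2^j))$. On $|w|=\rho_1$ Harnack's inequality gives $U\le NU(\rho)$, and hence $|p_j(\lambda(w))|\le C\theta^{2j}$. The maximum principle yields (5.4).

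(ii) We next estimate the outliers in terms of $m$. By (3.4),

$$\|\hat g_{j+1}\|\le\|(I-\hat K/(2b))\hat g_j\|\le(1-c)\|\hat g_j\|.$$

By (3.5), $\alpha_jq_j=\hat g_{j+1}-\hat g_j$, so $\alpha_j\ge c\|\hat g_j\|$. Hence $\delta_j\le C\varepsilon\alpha_j$ from (2.6). Let $x$ be a unit vector in the span of the eigenvectors belonging to outliers. By (5.4) we have $\alpha_j\le C\theta^{2j}$ and $\alpha_j|x^Tq_j|\le C\theta^{2j}\sqrt m$, so that

$$\delta_j\le C\varepsilon\theta^{2j},\qquad\delta_j|x^Tq_j|\le C\varepsilon\theta^{2j}\sqrt m.\tag{5.6}$$

Further,

$$(\hat K-I)Wq_j=W(K\oplus I)(W^TW-I)q_j=O(\varepsilon).$$

The outliers are at a fixed distance from $1$, and so $|x^TWq_j|\le C\varepsilon$.

Put $V_j=R_k\cdots R_{j+1}$, so that $V_jr_j=Wq_j-q_j$. By (3.2) and (2.5),

$$WW^T-I=\sum_jV_j(R_jR_j^T-I)V_j^T=\sum_j\big[(Wq_j-q_j)h_j^T+h_j(Wq_j-q_j)^T\big]$$

for some vectors with $\|h_j\|\le C\delta_j$. Suppose that the $i$th largest eigenvalue $\lambda_i$ of $\hat K$ exceeds $b$. Choose $x$ in the span of the first $i$ eigenvectors and orthogonal to $h_1,\dots,h_{i-1}$. Then by (5.6)

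$$\lambda_i-b\le b\,x^T(WW^T-I)x\le C\sum_{j\ge i}\delta_j(|x^Tq_j|+\varepsilon)\le C\varepsilon(\sqrt m+\varepsilon)\theta^{2i}.\tag{5.7}$$

Using $\hat K\ge aWW^T$ we obtain the same bound for the distance from $a$ of the $i$th smallest eigenvalue below $a$.

(iii) By (5.7) the outliers can be listed as in Lemma 4, with

$$D=C\big(\varepsilon^{1/2}m^{1/4}+\varepsilon\big)+C_1/k.$$

If $D\le1/(2C_1)$, that lemma and (3.4) give

$$1\le E^2\le\frac{1-7m/16}{(1-C_1D)^2},\tag{5.8}$$

and hence $m\le CD$. For larger $D$ the last inequality is trivial. Thus $m\le C(\varepsilon^{1/2}m^{1/4}+\varepsilon+1/k)$, which implies

$$m\le C(\varepsilon^{2/3}+1/k).$$

If $k\ge\varepsilon^{-2/3}$ then $D\le C\varepsilon^{2/3}$, and (5.8) gives $E\le1+C\varepsilon^{2/3}$.

If $k<\varepsilon^{-2/3}$ then $m\le C/k$, and by (5.7) every outlier is within $C\varepsilon k^{-1/2}\le Ck^{-2}$ of $[a,b]$. At such points the polynomial

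$$T(\lambda)=T_k\Big(\frac{a+b-2\lambda}{b-a}\Big)\tag{5.9}$$

satisfies $T^2\le1+C\varepsilon k^{3/2}$. Inserting $T/\tau_k$ in (3.4) gives $E^2\le1+Cm\varepsilon k^{3/2}\le1+C\varepsilon\sqrt k$. This completes the proof.

*Corollary.* If (2.1) and (2.2) hold and $\|K-I\|\le\sigma$, where $0<\sigma<1$, then

$$\|e_{k+1}\|\le(\|A\|\,\|A^{-1}\|)^{1/2}\,\frac{\exp(C\varepsilon^{2/3})}{T_k(1/\sigma)}\,\|e_1\|,$$

where $C$ depends only on $\sigma$ and $L$.

*Proof.* Put $a=1-\sigma$ and $b=1+\sigma$ in Theorem 3.

For a quadratic function we may take $\varepsilon=0$. Since $T_k(1/\sigma)\ge\sigma^{-k}$, the corollary contains (1.1). We now show that the exponent $2/3$ cannot be increased, by reversing the construction of Section 3.

THEOREM 4. *Let $0<a<1<b$. There are constants $c>0$ and $k_0$, depending only on $a$ and $b$, such that whenever $k_0\le k\le\varepsilon^{-2/3}$ there is a problem on $\mathbb R^{k+1}$ that satisfies (2.1), (2.2) and (2.4), with $L=2$ and $M\|z_1\|=\varepsilon$, and for which*

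$$\|z_{k+1}\|\ge(1+c\varepsilon\sqrt k)\|z_1\|/\tau_k.$$

*Proof.* Put $\eta=c_0\varepsilon$ and $d=c_1\eta k^{-1/2}$, where $c_0,c_1\in(0,1)$ are small and will be fixed below. Until then the constants $c$ and $C$ do not depend on them. Note that $\eta k^{3/2}\le c_0$ and $d\le k^{-2}$.

Let $a=\lambda_0<\dots<\lambda_k$ be the extreme points of (5.9) on $[a,b]$, except that $\lambda_k$ is moved from $b$ to $b+d$. Let $l_i$ be the value at $0$ of the $i$th Lagrange polynomial for these nodes, and put $S=\sum|l_i|$ and $\pi_i=|l_i|/S$. The spacing of the nodes gives

$$\sum_{i<k}\frac1{b-\lambda_i}\le Ck^2,\qquad\sum_{i>0}\frac1{\lambda_i-a}\le Ck^2.\tag{5.10}$$

Now $\pi_i$ is inversely proportional to $\lambda_i\prod_{j\ne i}|\lambda_i-\lambda_j|$. When $d=0$ the products are equal, apart from a factor $2$ at the two ends. By (5.10), moving $\lambda_k$ changes each by a bounded factor. Hence $c/k\le\pi_i\le C/k$.

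In $\mathbb R^{k+2}$, with coordinates numbered $0,\dots,k+1$, put

$$K'=\operatorname{diag}(\lambda_0,\dots,\lambda_k,1),\qquad g'=(\sqrt{\pi_0},\dots,\sqrt{\pi_k},0)^T.$$

For $p\in\mathcal P_k$ we have $1=\sum l_ip(\lambda_i)\le S\|p(K')g'\|$. Since $l_i$ and $T(\lambda_i)$ have the same sign, and $|T(\lambda_k)|\ge1+ck^2d$, we also have $\tau_k=S\sum\pi_i|T(\lambda_i)|\ge S(1+ckd)$. Thus

$$\min_{p\in\mathcal P_k}\|p(K')g'\|\ge(1+ckd)/\tau_k.\tag{5.11}$$

Let $q=-K'g'/\|K'g'\|$. Its coordinates $0,\dots,k$ are negative and of exact order $k^{-1/2}$. Choose a vector $\psi$, supported on the coordinates $0$, $\lfloor k/2\rfloor$ and $k$, whose products with the coordinates of $q$ are proportional to the coefficients of the second divided difference at the three corresponding nodes. Then $\psi$ is orthogonal to $q$ and $K'q$, and it can be scaled so that $\psi_0,\psi_k\ge c$ and $\|\psi\|\le C$.

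Let $v$ be $\eta\psi$ plus the positive multiple of the last coordinate vector that makes $v^TK'v=1$. Put

$$u=K'v,\qquad r=u-q,\qquad R=I-r(v-q)^T.$$

Both $u$ and $v$ lie in $X=q^\perp$, and $u^Tv=1$, so $R$ has the form (3.1). Since $R^Tq=v$ and $Ru=q$, the matrix $RK'R^T$ fixes $q$. It is therefore $K\oplus1$ for some matrix $K$ on $X$.

We verify (2.4), which is equivalent to $aRR^T\le K'\le bRR^T$. Here $u-v=\eta(K'-I)\psi$ and $\|v\|^2-1=O(\eta^2)$. The coordinates $0,\dots,k$ of $r$ are positive and of exact order $k^{-1/2}$, and the last is at most $1$. For any vector $x$ put

$$Y^2=\sum_{i<k}(b-\lambda_i)x_i^2+(b-1)x_{k+1}^2.$$

By Cauchy's inequality and (5.10),

$$x^Tr=r_kx_k+O(\sqrt k\,Y),\qquad x^T(u-v)=\eta\big[(\lambda_k-1)\psi_kx_k+O(Y)\big].$$

Equation (3.2) now gives

$$x^T(bRR^T-K')x\ge Y^2+(c\eta k^{-1/2}-d)x_k^2-C\eta\sqrt k\,(|x_k|Y+Y^2).$$

Since $\eta^2k\le c_0\eta k^{-1/2}$, this is non-negative if $c_1$ and $c_0$ are small enough. The inequality $K'\ge aRR^T$ follows in the same way, with coordinate $0$ in place of $k$. There is then no term in $d$, and the leading term has the required sign because $(a-1)\psi_0\le-c$.

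It remains to construct the function. Put

$$g_1=R^Tg',\qquad\alpha=-q^Tg',\qquad s_1=\alpha u,\qquad g_2=g_1+\alpha v,\qquad z_2=g_2,\qquad z_1=z_2-s_1.$$

Then $g_1\in X$, because $q^Tg_1=v^TK'g'=0$. Also $Kg_1=RK'g'=-\|K'g'\|u$, and $u^Tg_1=-\alpha$ with $\alpha\ge c$. So $s_1$ has the direction of $-Kg_1$ and is orthogonal to $g_2$. Moreover $\|g_1\|=1+O(\eta)$ and $g_1-z_1=O(\eta)$, while $g'=g_2-\alpha q$ gives $\|z_2\|^2=1-\alpha^2$.

Let $\chi$ be a smooth radial cut-off, equal to $1$ near $0$, whose radius is a constant so small that the support of $\chi(z-z_1)$ misses the ball $\|z\|\le\|z_2\|$. Define

$$F(z)=\tfrac12\|z\|^2+\chi(z-z_1)\,(g_1-z_1)^T(z-z_1).$$

The second and third derivatives of the added term are $O(\eta)$. We fix $c_1$ and $c_0$ so small that, in addition to the earlier requirements, (2.1) and (2.2) hold with $L=2$ and $M\|z_1\|=\varepsilon$.

The gradients of $F$ at $z_1$ and $z_2$ are $g_1$ and $g_2$, so the first step leads from $z_1$ to $z_2$. The later steps are those for $\frac12\|z\|^2$, since these stay in the ball $\|z\|\le\|z_2\|$. In Theorem 1 we thus have $R_1=R$, and $R_2,\dots,R_k$ are orthogonal. Hence $\|z_{k+1}\|=\|g_{k+1}\|$ is the minimum in (5.11), and

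$$\tau_k\|z_{k+1}\|/\|z_1\|\ge1+cc_1\eta\sqrt k-C\eta.$$

The theorem follows on taking $k_0$ sufficiently large.

## 6. Further Analysis of the Exact Initial Matrix

If $K=I$, Theorem 3 applies with $a$ and $b$ arbitrarily near $1$, so convergence is superlinear uniformly in the dimension. We now determine the rate. Each step can add two eigenvalues different from $1$ to $\hat K$ but only one zero to the polynomial, so the progress at step $2m$ is governed by the error at step $m$. The resulting recurrence is of the type studied by Mahler (1940) in connection with binary partitions.

THEOREM 5. *Let (2.1), (2.2) and (2.4) hold, let $\varepsilon\le\varepsilon_0$, and let $K-I$ have rank at most $\nu$. Then*

$$\|z_{k+1}\|\le\exp\big(-k^{(1/2-o(1))\log_2k}\big)\|z_1\|\qquad(k\to\infty),$$

*where the term $o(1)$ depends only on $k$, $a$, $b$, $L$, $\varepsilon_0$ and $\nu$.*

*Proof.* In this proof constants may also depend on $\varepsilon_0$ and $\nu$. Put $D_k=\frac12\log(F(z_1)/F(z_{k+1}))$. This sequence increases, and $D_k\ge ck$ by Lemma 1. The ratio $\|z_{k+1}\|/\|z_1\|$ is within a factor $L$ of $e^{-D_k}$.

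The matrix $\hat K-I$ has finite rank. Order the eigenvalues $\lambda_i$ of $\hat K$ so that $\ell_i=|\log\lambda_i|$ decreases. Then $\ell_i\le C$ for all $i$. Since $\hat K-WW^T$ has rank at most $\nu$, Lemma 2, interlacing and (2.6) give

$$\ell_i\le\sum_{j=m+1}^k2\delta_j\le Cke^{-D_m}\qquad\text{for }i>\nu+2m.$$

Use $p(\lambda)=\prod_{i\le k}(1-\lambda/\lambda_i)$ in (3.4). At any of the remaining eigenvalues the $i$th factor has modulus at most $e^{2\ell_i}-1\le C\ell_i$. Hence, for $k\ge\nu+2m$,

$$D_k\ge(k-\nu-2m)D_m-Ck\log(2k).$$

Fix $0<\eta<1$. Since $D_m\ge cm$, we obtain $D_{\lceil(2+\eta)m\rceil}\ge\frac12\eta mD_m$ for all $m\ge m_0$, say. Put $m_{l+1}=\lceil(2+\eta)m_l\rceil$. Then $m_l$ is of exact order $(2+\eta)^l$, and

$$\log D_{m_l}\ge\tfrac12l^2\log(2+\eta)-O(l).$$

By monotonicity, $\log D_k\ge(\log k)^2/(2\log(2+\eta))-O(\log k)$. Since $\eta$ is arbitrary, this proves the theorem.

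To show that this rate occurs we arrange the steps in blocks of doubling length, the data in each block being those of a quadratic function.

The *path matrix* of an orthonormal sequence $b_1,\dots,b_m$ is $J=\sum_{i<m}(b_ib_{i+1}^T+b_{i+1}b_i^T)$. Its eigenvalues on the span of the sequence are $2\cos(i\pi/(m+1))$, $1\le i\le m$. Thus $\|J\|\le2$, and for even $m$ the inverse of $J$ on that span has norm at most $m$.

*Definition 1*

A symmetric matrix $K$ and a non-zero vector $g$ form a pair of *type* $(m,\xi)$ if there is an orthonormal sequence $b_1,\dots,b_m$, with span $Q$ and path matrix $J$, such that $Q$ contains $g$ and the range of $K-I$, and

$$\|K-I-\xi J\|\le\xi^{3/2},\qquad\big\|g/\|g\|-b_1\big\|\le\xi^{1/2}.$$

LEMMA 5. *There is an absolute constant $N\ge6$ with the following property. Let $(K,g)$ be of type $(m,\xi)$ in a space of dimension at least $2m$, where $m$ is even and $0<\xi\le2^{-Nm}$. Put $\eta=\xi^{Nm}$. Then there is a path matrix $J'$ such that $m$ BFGS steps from $(K,g)$, for a quadratic function with Hessian $G=(I+\eta J')^{-1}$, lead to a pair of type $(2m,\eta)$. The gradients $g=g^{(0)},\dots,g^{(m)}$ satisfy*

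$$\|g^{(j+1)}\|\le\tfrac1{10}\|g^{(j)}\|,\qquad\|g^{(m-1)}\|\ge\eta^{1/4}\|g\|,\qquad\|g^{(m)}\|\ge\eta^2\|g\|.\tag{6.1}$$

*Proof.* Take $\|g\|=1$. Call a quantity *moderate* if its norm is at most $\xi^{-Cm}$, where $C$ is absolute and independent of $N$ for all large $N$.

The matrix $[b_1,Jb_1,\dots,J^{m-1}b_1]$ has least singular value at least $2^{-m}$, as follows from $b_{i+1}=Jb_i-b_{i-1}$. Replacing $J$ by $(K-I)/\xi$ and $b_1$ by $g$ alters it by at most $m^23^m\xi^{1/2}$, which is less than $2^{-m-1}$ for large $N$. Expanding the powers of $(K-I)/\xi$, we see that $[g,Kg,\dots,K^{m-1}g]$ maps onto $Q$ and has a moderate inverse. Also, the eigenvalues of $K$ on $Q$ differ from $1$ by at least $\xi/(2m)$ and at most $3\xi$.

Let $p$ be the characteristic polynomial of $K$ on $Q$, scaled so that $p(0)=1$. With the inverse taken on $Q$, put

$$h=p(1)K(K-I)^{-1}g.$$

Then $\|h\|\ge|p(1)|\ge(\xi/(4m))^m\ge\xi^{2m}$. Choose an orthonormal basis $w_1,\dots,w_m$ of $Q$ such that $w_1-w_2+\dots-w_m$ is a positive multiple of $h$. Choose orthonormal vectors $n_1,\dots,n_m$ orthogonal to $Q$, and let $J'$ be the path matrix of $n_1,w_1,\dots,n_m,w_m$. Then $J'$ maps $Q$ into $Q^\perp$ and $Q^\perp$ into $Q$, and

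$$J'h=m^{-1/2}\|h\|n_1.\tag{6.2}$$

Regard $\eta$ for the moment as a variable, and put

$$S=[Kg,(KG)Kg,\dots,(KG)^{m-1}Kg],\qquad\Pi=I-S(S^TGS)^{-1}S^TG.$$

When $S$ has rank $m$, the first $m$ steps are conjugate with respect to $G$ and span its range (Broyden, 1970, Sections 3 and 4). By (2.3) the final gradient and matrix are therefore

$$g^{(m)}=\Pi^Tg,\qquad K^+=G^{-1}+\Pi(K-G^{-1})\Pi^T.\tag{6.3}$$

The matrix $S^TGS$ is analytic and moderate for complex $|\eta|\le\frac14$, and at $\eta=0$ it has a moderate inverse. Its inverse, and the expressions (6.3), are thus analytic and moderate in a disc $|\eta|\le\xi^{Cm}$. By Cauchy's estimates, in the disc of half that radius the expressions (6.3) differ from their linear Taylor polynomials by moderate multiples of $\eta^2$. We compute these linear polynomials.

At $\eta=0$, $\Pi$ is the orthogonal projector onto $Q^\perp$, so that $(K-I)\Pi=0$ and $\Pi J'\Pi=0$. The linear part of $K^+$ is therefore $I+\eta J'$.

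Next, $g^{(m)}=p_\eta(GK)g$ for a polynomial $p_\eta$ of degree at most $m$, analytic in $\eta$, with $p_\eta(0)=1$. At $\eta=0$ this vector vanishes, so $p_0=p$. Differentiating $S^Tg^{(m)}=0$ shows that the derivative of $g^{(m)}$ at $0$ lies in $Q^\perp$. The variation of the coefficients of $p_\eta$ contributes a vector of $Q$. Since $K=I$ on $Q^\perp$, the variation of $GK$ contributes

$$-J'K\big(p(K)-p(1)I\big)(K-I)^{-1}g=J'h\in Q^\perp.$$

The linear part of $g^{(m)}$ is therefore $\eta J'h$.

Now put $\eta=\xi^{Nm}$ with $N$ large. The vector $g^{(m)}$ and the range of $K^+-I$ lie in the span of the $n_i$ and $w_i$. The two expansions, with (6.2), show that $(K^+,g^{(m)})$ is of type $(2m,\eta)$ and that $\|g^{(m)}\|\ge\eta^2$.

The vector $Kg^{(m-1)}$ is a combination of the columns of $S$ with first coefficient $1$. So $1/\|g^{(m-1)}\|$ is moderate, which gives the second inequality of (6.1).

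Finally $\|G^{1/2}KG^{1/2}-I\|\le4\xi$, and an update multiplies this difference on both sides by an orthogonal projector. At every stage, therefore, a step with $t=1$ would multiply $\|G^{-1/2}g^{(j)}\|$ by at most $4\xi$. The exact step does at least as well. This gives the first inequality of (6.1) and completes the proof.

THEOREM 6. *For every $\varepsilon_0>0$ there are a function on the Hilbert space $\ell^2$ and a starting point that satisfy (2.1) and (2.2), with $A=I$, $L=2$ and $\varepsilon\le\varepsilon_0$, such that for $H_1=I$*

$$\|z_k\|\ge\exp\big(-k^{\frac12\log_2k+C}\big)\|z_1\|\qquad(k\ge2),$$

*where $C$ depends only on $\varepsilon_0$. If $n\ge2$ is a power of $2$, there is such an example in $\mathbb R^n$ for the range $2\le k\le n$.*

*Proof.* Let $\xi_1>0$ be small, and put $\xi_{l+1}=\xi_l^{N2^l}$. Take $K_1=I$ and a unit vector $g_1$. Let $J$ be the path matrix of an orthonormal pair $b_1,g_1$. One step for the Hessian $(I+\xi_1J)^{-1}$ gives $g_2=\xi_1b_1$ and $K_2=I+\xi_1J$, a pair of type $(2,\xi_1)$.

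For $l=1,2,\dots$ define the steps $2^l\le j<2^{l+1}$ by Lemma 5, with $m=2^l$ and $\xi=\xi_l$. The condition $\xi\le2^{-Nm}$ is preserved from block to block. By (6.1) and induction, $\|g_{2^l}\|\ge\xi_l^3$. Hence for every $l\ge0$

$$\|g_j\|\ge\xi_{l+1}^{1/2},\qquad2^l\le j<2^{l+1}.\tag{6.4}$$

For these $j$ we have $\|s_j-y_j\|\le2\xi_{l+1}\|y_j\|\le3\xi_1^{1/2}\|g_j\|^2$.

Define $z_j=-\sum_{i\ge j}s_i$. Since $g_j=-\sum_{i\ge j}y_i$, and the gradients decrease at least tenfold at each step,

$$\|g_j-z_j\|\le4\xi_1^{1/2}\|g_j\|^2.\tag{6.5}$$

For small $\xi_1$ it follows that $\|z_{j+1}\|\le\frac15\|z_j\|$, so the balls with centres $z_j$ and radii $\frac12\|z_j\|$ are disjoint.

We realize these data by disjoint corrections to a quadratic, as do Xu & Hu (2026). Let $\chi$ be a smooth function of one variable, equal to $1$ near $0$ and vanishing on $[\frac14,\infty)$, and put

$$F(z)=\tfrac12\|z\|^2+\sum_j\chi\Big(\frac{\|z-z_j\|^2}{\|z_j\|^2}\Big)(g_j-z_j)^T(z-z_j).$$

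By (6.5), the derivative of order $i\le3$ of the $j$th correction is $O(\xi_1^{1/2}\|z_j\|^{3-i})$. Thus $F$ is twice continuously differentiable, $F'(0)=0$ and $F''(0)=I$. Both $\sup\|F''-I\|$ and the Lipschitz constant of $F''$ are $O(\xi_1^{1/2})$, so the hypotheses hold for small $\xi_1$.

The gradient of $F$ at $z_j$ is $g_j$. Each $s_j$ has the direction of $-K_jg_j$ and is orthogonal to $g_{j+1}$. By convexity the algorithm applied to $F$ generates the points $z_j$. Finally

$$\log\log(1/\xi_{l+1})=\tfrac12l^2\log2+O(l),$$

and the lower bound follows from (6.4) and (6.5).

If $n=2^l$, the construction up to $(K_n,g_n)$ uses only $n$ dimensions. Take the Hessian to be $I$ for all subsequent steps. The gradients still decrease tenfold, the process terminates, and the same estimates hold for $k\le n$. This proves the theorem.

## 7. Conclusions

For functions satisfying (2.1) and (2.2), and with exact line searches, the optimal quadratic error bound for Broyden's class remains valid up to a factor independent of the number of steps and of the dimension. By Theorems 3 and 4, for fixed $a$, $b$ and $L\ge2$, the supremum of $\tau_k\|z_{k+1}\|/\|z_1\|$ over all such problems and all $k$ lies between $1+c\varepsilon^{2/3}$ and $1+C\varepsilon^{2/3}$ when $\varepsilon$ is small. By Theorems 5 and 6, the one-step termination obtained from $H_1=A^{-1}$ is replaced by the dimension-free rate $\exp(-k^{(1/2+o(1))\log_2k})$. These bounds are of most interest when $k$ is small compared with $n$, since in a fixed dimension the known $n$-step estimates are eventually stronger.

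Three questions remain. The lower bound of Theorem 4 has been proved only for $k_0\le k\le\varepsilon^{-2/3}$, which fixes the exponent but not the behaviour at each larger $k$. We have not sought the best dependence of the constant in Theorem 3 on $a$, $b$ and $L$. Lastly, Theorem 1 uses the relation $s_j^Tg_{j+1}=0$ at every step, and inexact line searches would require a further argument.

## References

BJÖRCK, Å. & PAIGE, C. C. 1992 *SIAM J. Matrix Anal. Appl.* **13**, 176–190.

BROYDEN, C. G. 1967 *Math. Comp.* **21**, 368–381.

BROYDEN, C. G. 1970 *J. Inst. Maths Applics* **6**, 76–90.

BURMEISTER, W. 1973 *Z. Angew. Math. Mech.* **53**, 693–699.

BYRD, R. H. & NOCEDAL, J. 1989 *SIAM J. Numer. Anal.* **26**, 727–739.

CHRISTIANSEN, J. S., SIMON, B. & ZINCHENKO, M. 2020 *Asymptotics of Chebyshev polynomials, V. Residual polynomials.* arXiv:2008.09669.

DANIEL, J. W. 1967 *SIAM J. Numer. Anal.* **4**, 10–26.

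DIXON, L. C. W. 1972 *Math. Program.* **2**, 383–387.

GREENBAUM, A. 1979 *Numer. Math.* **33**, 181–193.

GREENBAUM, A. 1989 *Linear Algebra Appl.* **113**, 7–63.

GRIEWANK, A. 1986 *Rates of convergence for secant methods on nonlinear problems in Hilbert space.* Lecture Notes in Mathematics **1230**, 138–157.

JIN, Q., JIANG, R. & MOKHTARI, A. 2026 *Math. Program.* **219**, 667–704 (arXiv:2404.01267).

JIN, Q. & MOKHTARI, A. 2023 *Math. Program.* **200**, 425–473.

LIU, B., LI, C. & WEN, Z. 2026 *The minimum Q-order of BFGS with exact line search is one.* arXiv:2609.00596.

MAHLER, K. 1940 *J. London Math. Soc.* **15**, 115–123.

PAIGE, C. C. 2010 *SIAM J. Matrix Anal. Appl.* **31**, 2347–2359.

POWELL, M. J. D. 1971 *J. Inst. Maths Applics* **7**, 21–36.

RITTER, K. 1980 *Numer. Math.* **35**, 293–313.

RODOMANOV, A. & NESTEROV, Y. 2021 *J. Optim. Theory Appl.* **188**, 744–769.

XU, J. & HU, J. 2026 *A counterexample to a three-step convergence bound for BFGS with exact line search.* arXiv:2611.02719.
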